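\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\IoU}{\mathrm{IoU}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Locating a Signal of Unknown Bandwidth\\
in Optimal Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with unknown signal-to-noise ratio (SNR) $\gamma$ occupies an unknown interval of $\ell$ out of $N$ frequency bins. Rasteh and Rangan showed that $O(N)$ operations locate it, with intersection over union tending to one, when $\gamma$ and $\ell/N$ are constant. We determine how much of the data is needed for every $\ell$ and every bounded $\gamma$. We give a deterministic estimator that reads at most $T$ bins, uses $O(T)$ operations, and knows neither $\ell$ nor $\gamma$. It is consistent down to the exact second-order threshold for estimators that see all the data, and a budget $T=o(N)$ always suffices. For weak, narrow signals the minimax budget is
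$(2+o(1))\frac{N}{\ell\gamma^2}\log\log\min\{N/\ell,1/\gamma\}$.
A converse for all adaptive reading strategies shows that the iterated logarithm and the constant $2$ are sharp. The overlap error is of order $1/(\ell\gamma^2)+e^{-cT\gamma^2}$, which is optimal up to the constants. In the regime of Rasteh and Rangan, $O(\log\log N)$ operations give almost sure consistency, and $O(\log N)$ operations locate both edges to within a bounded number of bins in probability.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} receiver that shares spectrum with uncoordinated or hostile transmitters must find out which part of the band is in use. It usually knows neither the bandwidth nor the power of the signal. Rasteh and Rangan \cite{RR} model this task by $N$ independent exponential power measurements whose mean is raised from $1$ to $1+\gamma$ on an unknown interval of length $\ell$. They replace the exhaustive generalized likelihood ratio test (GLRT) by an $O(N)$ binary search. Their main theorem states that its intersection over union (IoU) with the true interval tends to one almost surely, provided that $\gamma$ is fixed and the edges lie at fixed fractions of the band.

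That theorem gives no rate and does not cover narrow or weak signals. Multiscale scans cover such signals in nearly linear time, but they read every bin. Here we ask how many bins must be read, and how much computation is needed, if no statistical power is to be given up. Our results are the following.

\begin{itemize}
\item \emph{The full-data threshold in sublinear time}: For any budget $T$, our estimator reads at most $T$ bins and uses $O(T)$ operations. Whenever some estimator can locate the signal uniformly over its position, ours does so with $T=o(N)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).

\item \emph{The exact budget}: For weak, narrow signals of unknown bandwidth and SNR, we find the critical budget with its leading constant. It exceeds $N/(\ell\gamma^2)$ by an iterated logarithm. With a fraction $\theta<1$ of this budget, no strategy has limiting worst-case success probability above $\theta$ (Theorem~\ref{thm:lower}).

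\item \emph{The optimal error}: The same estimator satisfies $1-\IoU=O_P(1/(\ell\gamma^2)+e^{-cT\gamma^2})$, and both terms are necessary.

\item \emph{Constant SNR}: Under the assumptions of \cite{RR}, the cost of almost sure consistency falls from $O(N)$ to $O(\log\log N)$.
\end{itemize}

\subsection*{Related Works}

Fast scans over sparse families of intervals were developed in \cite{ADH,Walther,CW}. Chan and Walther \cite{CW} give the second-order detection threshold in Gaussian noise. For estimation, the closest result is due to Kou \cite{Kou}, who extends \cite{JCL}. For Gaussian noise and $\ell\ll N^{1-\delta}$, Kou attains that threshold in $O(N\log N)$ time, with any overlap error of larger order than $(\log\log N/\log N)^{1/2}$, and also discusses exponential families. Quasiconvex interval scores can be maximized exactly in $O(N)$ time \cite{BEH}. A multi-signal version of \cite{RR} is studied in \cite{KRRC}. All these methods read the whole array. In our model, Kou's range of lengths needs only $O(N\log\log N/\log N)$ operations, and the error is $O_P(1/\log N)$.

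Sublinear methods are known for stronger signals. Lu, Banerjee and Michailidis \cite{LBM} locate change points in about $\sqrt N$ time, or nearly $N^{1/k}$ time with $k$ stages. They assume jumps bounded away from zero and segments of polynomial length. Optimistic search \cite{Kovacs} needs few evaluations of a gain function, but these evaluations use partial sums of the full data.

In adaptive sensing a location can be measured again with fresh noise, so there is no full-data threshold to preserve. Distilled sensing \cite{HCN} and its version for intervals of known length \cite{TC} belong to this setting. So does the search for a rare biased coin, where the algorithm of \cite{JHR} pays logarithmic factors when both rarity and bias are unknown. The closest work is that of Graf and Thuot \cite{GT} on change points under bandit feedback. With $K=N/\ell$ and $H=K/\gamma^2$, their search cost is of order $H\log H\,(\log K+\log\log H)$. They allow many change points and an unknown baseline, and they certify their answer, so their problem differs from ours. For one interval and a fixed budget, we obtain the sharp cost $2H\log\log\min\{K,1/\gamma\}$ without repeated measurements.

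Several of our tools are borrowed. Scale-dependent grids and weights come from \cite{Walther,CW}, elimination in rounds from \cite{HCN,KKS}, and dense reading near a pilot edge from \cite{LBM}. Binary search with backtracking is due to \cite{FRPU} and was applied to change points in \cite{LP}. Mixing over scales is the usual way to prove an iterated-logarithm cost in nonadaptive testing \cite{Spok,FGL}. What we add is an elimination scheme whose first round serves all scales at once, a thin holdout that preserves the second-order threshold, and a covering argument that carries the mixture bound over to adaptive reading without losing the constant.

\section{Problem Formulation}

\subsection{Measurement Model}

As in \cite{RR}, the powers $X_0,\dots,X_{N-1}$ are independent and exponential, with
\begin{equation}
\EE X_n=\begin{cases}1+\gamma,& n\in S,\\ 1,& n\notin S.\end{cases}
\end{equation}
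Here $S=[a,b)\subseteq[0,N)$ has integer endpoints, $\ell=b-a\ge1$, and $\gamma>0$. Intervals are half-open and may otherwise have real endpoints. We write $|I|$ for the length of an interval and $\#A$ for the size of a set of bins. Logarithms are natural unless a base is shown. An estimate $\wh S=[\wh a,\wh b)$ is judged by $\IoU=|\wh S\cap S|/|\wh S\cup S|$, which satisfies
\begin{equation}\label{eq:iou}
1-\IoU\le(|\wh a-a|+|\wh b-b|)/\ell .
\end{equation}

\subsection{Budgeted Estimators}

An estimator has \emph{budget} $T\le N$ if it reads at most $T$ bins. Each choice of bin may depend on the values already seen. Reading a bin twice returns the same value. For upper bounds, a read, an arithmetic operation, a rounding, a square root and a logarithm each have unit cost. For lower bounds, estimators may be randomized and computation is free.

The results are stated in terms of
\begin{align}
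K&=N/\ell, & D&=\gamma-\log(1+\gamma),\nonumber\\
\sigma&=\gamma\sqrt\ell, & B&=(\ell D-\log K)/\sigma,\nonumber\\
Q&=\min\{K,1/\gamma\}, & \Lambda&=\log\log(16+Q),\nonumber\\
E&=T\gamma^2/K, & T^*&=2K\Lambda/\gamma^2 .
\end{align}
The number $B$ is the margin, in standard deviations, by which the evidence in the full data exceeds the cost $\log K$ of not knowing the position. The number $E$ measures the evidence in $T$ evenly spaced bins. Note that $T/T^*=E/(2\Lambda)$. Since $D=\gamma^2\int_0^1 t(1+\gamma t)^{-1}dt$, the ratio $D/\gamma^2$ decreases in $\gamma$, and
\begin{equation}\label{eq:D}
\frac{\gamma^2}{2(1+\gamma)}\le D\le\frac{\gamma^2}{2}.
\end{equation}

\section{Likelihood Ratios on Subsamples}

For a set $A$ of bins with average power $\overline X_A$, define
\[
J(A)=\#A\,(z-1-\log z),\qquad z=\max\{\overline X_A,1\},
\]
and $J(\emptyset)=0$. This is the GLRT statistic of \cite{RR}. It is the maximum over $\gamma'\ge0$ of the log likelihood ratio
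\begin{equation}\label{eq:llr}
\sum_{n\in A}\Big[\frac{\gamma'}{1+\gamma'}X_n-\log(1+\gamma')\Big].
\end{equation}

\begin{lemma}\label{lem:tails}
Let $A$ be a fixed set of $n\ge1$ bins and let $x>0$. If $A\cap S=\emptyset$, then $\PP(J(A)\ge x)\le e^{-x}$. If $A\subseteq S$, then $\PP(J(A)\le nD-x)\le e^{-x^2/(2n\gamma^2)}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

For $0<p\le1/2$, we use the even and odd sampling patterns
\begin{align*}
H(p)&=\{2\lfloor i/(2p)\rfloor: i=0,1,\dots\}\cap[0,N),\\
G(p)&=\{2\lfloor i/(2p)\rfloor+1: i=0,1,\dots\}\cap[0,N).
\end{align*}
For $x\in[0,N]$, the number of points of $H(p)$ below $x$ is $\lceil2p\lceil x/2\rceil\rceil$. For $G(p)$, replace $x$ by $x-1$. Hence every interval $I\subseteq[0,N)$ satisfies
\begin{equation}\label{eq:count}
\big|\#(I\cap G(p))-p|I|\big|\le2,
\end{equation}
and the same holds for $H(p)$.

At \emph{scale} $j$, put $L_j=N2^{-j}$. The \emph{windows} of this scale are the sets $[iL_j,(i+2)L_j)\cap[0,N)$ for $0\le i<2^j$. The \emph{score} of a window $W$ on a pattern $G$ at resolution $q$ is the maximum of $J(I\cap G)$ over the intervals $I\subseteq W$ with endpoints in $(L_j/q)\mathbb Z$. There are at most $3q^2$ such intervals.

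\section{Sublinear Interval Search}\label{sec:alg}

The inputs are $N$, $T$ and a tolerance $\eta\in(0,1]$. Put $\eps=\eta/40$ and $q=\lceil4/\eps\rceil$. The constants $j_0\ge8$, $\kappa\in(0,1]$ and $T_0$ depend only on $\eta$ and are fixed in Lemma~\ref{lem:cost}. If $T<T_0$, return $[0,N)$. Otherwise let $M=\lfloor\log_2T\rfloor$ and, for $0\le j\le M$, define
\begin{align*}
\rho&=\min\{(1-\eps)T/N,\,1/2\},\\
w_j&=(1+\min\{j,M-j\})^{-1-\eps},\\
h_j&=\kappa\min\{\rho(j+100),\,(j+100)^{-1/2}\}.
\end{align*}
The set $H_j=H(h_j)$ is the \emph{holdout} of scale $j$. Ties are always broken in a fixed order.

\subsection{Multiscale Screening}

The first stage produces one region $V_j$ for each scale $j\le M$. For $j<j_0$, take $V_j=[0,N)$. For $j\ge j_0$, start with all $2^j$ windows and proceed as follows.
\begin{enumerate}
\item For $r=0,\dots,\lceil\log_2j\rceil$, score the remaining windows at resolution $q$ on $G(\rho_r)$, where $\rho_r=\min\{2^r\rho,1/2\}$. Keep the best $3+\lfloor\kappa w_j2^j4^{-r}\rfloor$, or all of them if fewer remain.
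\item Score the remaining windows at resolution $j$ on the pattern $F_j$. If $j\rho\le1/2$, then $F_j=G(j\rho)$. Otherwise $F_j$ consists of all bins outside $H_j$.
\item Extend the best window by $L_j$ on each side, within $[0,N)$, and call the result $V_j$.
\end{enumerate}
All scales use the same pattern in round $0$, and all later reads together take a small fraction of the budget. The region $V_j$ does not depend on the bins in $H_j$.

\subsection{Scale Selection}

Let $Y_n=\mathbf 1\{X_n>1\}-e^{-1}$, and set $Y_n=0$ for $n\notin[0,N)$. The mean of $Y_n$ is zero outside $S$. On $S$ it is
\begin{equation}\label{eq:Delta}
\Delta=e^{-1/(1+\gamma)}-e^{-1}\ge\frac{\gamma}{e(1+\gamma)}.
\end{equation}
A \emph{candidate} is a pair $(j,I)$, where $I\subseteq V_j$ is an interval with endpoints in $(L_j/1000)\mathbb Z$, $L_j/4\le|I|\le L_j$, and $A=I\cap H_j$ is nonempty. Put
\[
Z(j,I)=(\#A)^{-1/2}\sum_{n\in A}Y_n .
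\]
Select the candidate that maximizes $Z(j,I)-\sqrt{\log(j+1)}$. Let $\wh\Delta$ be the average of $Y_n$ over its set $A$. If $\wh\Delta\le0$, return $[0,N)$. Otherwise let $g$ be the integer power of two in $(\wh\Delta/6,\wh\Delta/3]$, and pass $(I,g)$ to the last stage.

\subsection{Edge Estimation}

Write $I=[u,u+d)$. We describe the estimate of $a$. The estimate of $b$ is obtained by reversing the array. Put $R=[u-d/4,u+d/4)$ and
\begin{gather*}
\tau=\lfloor\kappa T\rfloor,\qquad \nu=\lfloor\tau g^2/200\rfloor,\\
m=\min\{2^\nu-1,\lfloor d/(2\tau)\rfloor\}.
\end{gather*}
We use the following form of the search in \cite{FRPU}.

\begin{lemma}\label{lem:search}
Let $i^*\in\{0,\dots,m\}$ be unknown, where $1\le m<2^\nu$. Suppose that each question ``is $i^*\le i$?'', $0\le i<m$, is answered wrongly with probability at most $0.01$ given the earlier answers. Then $i^*$ can be found with error probability at most $2^{-\nu}$, using at most $12\nu$ questions and $O(\nu)$ operations.
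\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

If $m=0$, set $\tilde a=u$. Otherwise divide $R$ into cells $0,\dots,m-1$ of length $\beta=d/(2m)\ge\tau$, and divide each cell into thirds. For $p=1,2,3$, run the search of Lemma~\ref{lem:search}. To answer question $i$, read the next $\lceil3/g^2\rceil$ bins of the $p$-th third of cell $i$ that this search has not yet used. Answer yes if the average of their $Y_n$ exceeds $g$. If the three results have median $i$, set $\tilde a=u-d/4+i\beta$.

Finally, let $\wh a$ minimize
\[
\Phi(x)=\sum_{\tilde a-2\tau\le n<x}(Y_n-g)
\]
over the integers $x\in R$ with $|x-\tilde a|\le2\tau$. If there is no such integer, take $\lfloor\tilde a\rfloor$. Clip the result to $[0,N]$.

\subsection{Complexity}

\begin{lemma}\label{lem:cost}
The constants $j_0,\kappa,T_0$ can be chosen so that, on every input, the estimator is well defined, reads at most $T$ bins, and uses $O(T)$ operations. The implied constant depends only on $\eta$.
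\end{lemma}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

\section{Consistency and Optimality of the Search}

\subsection{Error Bound}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ and $\Gamma>0$ there are $c,C>0$ with the following property. Suppose that
\[
\gamma\le\Gamma,\qquad B\ge0,\qquad E\ge(2+\eta)\Lambda .
\]
Then, for every position of $S$ and every $s>0$, the estimator of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:main}
1-\IoU\le\frac{|\wh a-a|+|\wh b-b|}{\ell}
\le\frac{s}{\ell\gamma^2}+Ce^{-cT\gamma^2}
\end{equation}
with probability at least $1-C(e^{-cE}+e^{-cB}+e^{-cs})$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The estimator does not use $\Gamma$. Since $\ell\gamma^2\ge E$ and $T\gamma^2\ge E$, the IoU tends to one in probability if, in addition, $B\to\infty$ and $E\to\infty$.

\subsection{Converse}

Let $\ell,\gamma,T$ depend on $N$. An estimator is \emph{consistent} on a class of pairs $(S,\gamma)$ if $\IoU\to1$ in probability, uniformly over the class. Let $\mathcal S(\ell,\gamma)$ be the class of all intervals of length $\ell$ with SNR $\gamma$. To express that bandwidth and SNR are unknown, put
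\[
\mathcal C(\ell,\gamma)=\bigcup_{0\le i\le(\log_2Q)/4}\mathcal S(4^i\ell,2^{-i}\gamma).
\]
All members of this class have the same $\sigma$ and $E$. Their margins are at least $B$, because $D/\gamma^2$ is decreasing. Their values of $Q$ lie in $[Q^{1/2},Q^{5/4}]$. Thus they all have the same $T^*$ up to a factor $1+o(1)$ when $Q\to\infty$.

\begin{theorem}\label{thm:lower}
Let $\gamma\le\Gamma$ and $K\ge2$. The following hold for any estimator with budget $T$, even one designed for the class in question.
\begin{enumerate}
\item[(a)] If it is consistent on $\mathcal S(\ell,\gamma)$, then $E\to\infty$ and $B\to\infty$.
\item[(b)] If $\ell\gamma^2\ge1$, then for some member of $\mathcal S(\ell,\gamma)$,
\[
\PP\Big(1-\IoU\ge c\Big[\frac1{\ell\gamma^2}+e^{-T\gamma^2}\Big]\Big)\ge c,
\]
where $c>0$ depends only on $\Gamma$.
\item[(c)] If $Q\to\infty$ and $T\le\theta T^*$ for a fixed $\theta\in(0,1)$, then
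\[
\limsup_{N\to\infty}\ \min_{\mathcal C(\ell,\gamma)}\PP(\IoU>1/2)\le\theta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Consequences}

Part (a) with $T=N$ shows that $B\to\infty$ is necessary even with all the data. The next result shows what this condition suffices for.

\begin{corollary}\label{cor:main}
Let $\gamma\le\Gamma$ and $B\to\infty$.
\begin{enumerate}
\item[(a)] We have $T^*=o(N)$, and the estimator is consistent whenever $T/T^*\to\infty$. If $\ell\le N^{1-\delta}$ for a fixed $\delta>0$, the budget $T=\lceil(2/\delta)N\log\log N/\log N\rceil$ gives $1-\IoU=O_P(1/(\ell\gamma^2))=O_P(1/\log N)$.
\item[(b)] If $Q\to\infty$, the critical budget for $\mathcal C(\ell,\gamma)$ is $T^*$. For each fixed $\eta\in(0,1)$, consistency is attained with $T\ge(1+\eta)T^*$ and is impossible with $T\le(1-\eta)T^*$.
\item[(c)] As in \cite{RR}, fix $\gamma$ and $0<\alpha_0<\beta_0<1$, let $S=[\lfloor\alpha_0N\rfloor,\lfloor\beta_0N\rfloor)$, and let $N$ run through the powers of two. There is a constant $C_1$ such that $T\ge C_1\log\log N$ gives $\IoU\to1$ almost surely. If $T\ge C_1\log N$, then $1-\IoU$ is $O_P(1/N)$ and is almost surely $O(\log\log N/N)$.
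\end{enumerate}
\end{corollary}
\begin{proof}
(a) By \eqref{eq:D}, $\sigma^2\ge2\log K$ and $\sigma\ge2B\to\infty$. Hence $T^*/N=2\Lambda/\sigma^2=O(\sigma^{-2}\log\sigma)\to0$. If $T/T^*\to\infty$, then $E/\Lambda\to\infty$, and Theorem~\ref{thm:main} applies because $\Lambda\ge1$. If $\ell\le N^{1-\delta}$, then $\sigma^2\ge2\delta\log N$, so the stated budget gives $E\ge4\log\log N$. Also $T\gamma^2=KE\ge N^\delta$, so the last term of \eqref{eq:main} is negligible.

(b) Apply Theorem~\ref{thm:main} to each member of the class, and use Theorem~\ref{thm:lower}(c).

(c) Here $\Lambda$ is bounded, $E$ is of order $T$, and $B$ is of order $\sqrt N$. Take $s=C_1\log\log N$. For large $C_1$, the failure probability at $N=2^t$ is $O(t^{-2})$, and the Borel--Cantelli lemma gives both almost sure claims. A large constant $s$ gives the claim in probability.
\end{proof}

The factor $\Lambda$ is paid only when $\ell$ and $\gamma$ are both unknown. The proofs use the weights only through the bound on $\sum_jw_j$ and through \eqref{eq:weight} below. If $\ell$ is known, take $w_j=(1+|j-\log_2K|)^{-2}$. If $\gamma$ is known, take $w_j=(1+|j-\log_2(T\gamma^2)|)^{-2}$. In both cases \eqref{eq:weight} holds without the term in $\Lambda$. The necessary conditions of Theorem~\ref{thm:lower}(a) are then also sufficient.

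\section{Conclusion}

An interval that can be located from all the power measurements can be located from a vanishing fraction of them, in time proportional to the number read. For weak, narrow signals of unknown bandwidth and SNR, the minimax number of reads is $(1+o(1))T^*$. Like the main theorem of \cite{RR}, these results concern one interval in one dimension with a known noise level. We have also assumed a bounded SNR. The constants hidden in the running time are large, and we make no claim about performance at practical block sizes.

\appendices

\section{Proofs of Lemmas~\ref{lem:tails} and \ref{lem:search}}\label{app:basic}

\subsection{Tail Bounds}

If $A$ misses $S$, Chernoff's bound gives $\PP(\overline X_A\ge z)\le e^{-n(z-1-\log z)}$ for $z>1$. This is the first claim. If $A\subseteq S$, write $X_i=(1+\gamma)\xi_i$ with standard exponential $\xi_i$. At $\gamma'=\gamma$, the sum \eqref{eq:llr} equals
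\begin{equation}\label{eq:llrtrue}
nD+\gamma\sum_{i\in A}(\xi_i-1),
\end{equation}
and it is at most $J(A)$. For $t\ge0$ we have $\EE e^{-t(\xi_i-1)}=e^t/(1+t)\le e^{t^2/2}$. Chernoff's bound gives the second claim.

\subsection{Search with Wrong Answers}

Take a binary search tree of depth at most $\nu$ on $\{0,\dots,m\}$, and attach to each leaf an infinite chain of copies of that leaf. Start at the root and make $4\nu$ steps. In each step, use at most two questions to check whether $i^*$ is in the range of the current node. No check is needed at the root. If the check fails, move to the parent. Otherwise move to a child, using one more question if there are two children. At the end, output any element of the current range.

Let $v$ be the node of depth $4\nu$ on the chain of $i^*$. A step without wrong answers reduces the distance to $v$ by one. Any other step increases it by at most one. If at most $\nu$ steps contain a wrong answer, the final distance is at most $2\nu$, so the walk ends on the chain of $i^*$. Otherwise some $\nu$ steps all contain a wrong answer, which has probability at most $\binom{4\nu}{\nu}0.03^\nu\le2^{-\nu}$.

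\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Round $0$ reads at most $(1-\eps)T+2$ bins for all scales together. Fix $j_0\le j\le M$, so that $T2^{-j}\ge1$. Round $r\ge1$ scores at most $3+4\kappa w_j2^j4^{-r}$ windows. By \eqref{eq:count}, each needs at most $4\cdot2^rT2^{-j}$ bins. The final round scores at most $3+\kappa w_j2^j/j^2$ windows, and each needs at most $6jT2^{-j}$ bins. After round $0$, scale $j$ therefore reads at most
\[
(66j2^{-j}+22\kappa w_j)T
\]
bins. Moreover $\sum_jw_j\le2(1+1/\eps)$.

Scale selection reads at most $h_j|V_j|+2$ bins at scale $j$. Since $|V_j|\le2^{j_0}L_j$, this is at most $2^{j_0}\kappa(j+100)2^{-j}T+2$.

In edge estimation $g\le1/3$, so one search reads at most $48\nu/g^2\le\tau/4$ bins. A third of a cell has at least $\tau/3-1$ bins, so it is never exhausted if $\tau\ge12$. Both edges together take at most $10\tau$ reads.

The total number of reads is thus at most
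\[
(1-\eps)T+66T\sum_{j\ge j_0}j2^{-j}+C(\eps,j_0)\kappa T+2M+4 .
\]
Choose $j_0$, then $\kappa$, then $T_0\ge12/\kappa$, so that this is at most $T$ for all $T\ge T_0$.

For the operation count, form prefix sums along $G(\rho)$ once. The counting formula before \eqref{eq:count} then gives each score of round $0$ in $O(q^2)$ operations. In later rounds, form prefix sums within each remaining window. The best windows are found by linear-time selection \cite{Blum}. Apart from work proportional to the reads counted above, scale $j$ costs $O(q^22^j)$ in step 1 and $O(j^2)(3+2^j/j^2)=O(2^j)$ in step 2. The sum over $j\le M$ is $O(T)$. Scale selection has a bounded number of candidates per scale, and edge estimation costs $O(\tau)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this appendix, $c$ and $C$ denote positive constants that depend only on $\eta$ and $\Gamma$. We may assume that $E$ and $B$ exceed any prescribed constant of this kind, since otherwise the claim is trivial for large $C$.

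The true scale is $k=\lfloor\log_2K\rfloor$, so that $L_k/2<\ell\le L_k$. We have $k\le M$, since $T/K\ge E/\Gamma^2\ge1$. From $T\le N$, $B\ge0$ and \eqref{eq:D},
\begin{equation}\label{eq:sigma}
\sigma^2\ge E,\qquad\sigma^2\ge2\log K\ge k,\qquad\sigma\ge2B .
\end{equation}

\subsection{Screening Retains the Signal}

\begin{lemma}\label{lem:screen}
$\PP(S\not\subseteq V_k)\le C(e^{-cE}+e^{-cB})$.
\end{lemma}
\begin{proof}
We may assume $k\ge j_0$. Some window $W^*$ of scale $k$ contains $S$, and at most three windows meet $S$. Call the others \emph{noise windows}. At any resolution $q'\ge8$, the score of $W^*$ involves an interval $I\subseteq S$ with
\begin{equation}\label{eq:inner}
|I|\ge\ell-2L_k/q'\ge(1-4/q')\ell .
\end{equation}

\emph{The weight of the true scale.} We have $k\le\log_2K$ and $M-k\le1+\log_2(E/\gamma^2)$. Hence $1+\min\{k,M-k\}\le C\log(16+Q)\log E$, and so
\begin{equation}\label{eq:weight}
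\log(1/w_k)\le(1+\eps)\Lambda+2\log(C\log E).
\end{equation}
Put $E_r=\rho_r\sigma^2$. Then $E_r\ge E_0\ge E/2$, and
\begin{equation}\label{eq:E0}
E_0\ge(1-\eps)(2+\eta)\Lambda .
\end{equation}
If $\rho<1/2$, this is the hypothesis of the theorem. If $\rho=1/2$, then $E_0\ge\log K$ by \eqref{eq:sigma}. Since $E_0$ is large, $\Lambda\le\log\log(16+e^{E_0})\le E_0/3$, which again gives \eqref{eq:E0}.

\emph{Round $r$.} Take $I$ from \eqref{eq:inner} with $q'=q$, and let $n=\#(I\cap G(\rho_r))$. Since $\rho_r\ell\ge E/(2\Gamma^2)$ is large, \eqref{eq:count} gives $n\ge(1-2\eps)\rho_r\ell$. Put $x=(1-\eps)nD$. We claim that
\begin{equation}\label{eq:gap}
x-\log(1/w_k)\ge cE_r .
\end{equation}
If $\gamma>\eps$, then $\Lambda\le C$ and $x\ge cE_r$, so \eqref{eq:weight} proves the claim. If $\gamma\le\eps$, then \eqref{eq:D} gives $x\ge(1-4\eps)E_r/2$. By \eqref{eq:E0} and $\eta=40\eps\le1$,
\[
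(1+\eps)\Lambda\le\frac{1+\eps}{(1-\eps)(1+20\eps)}\frac{E_r}2
\le(1-8\eps)\frac{E_r}2 .
\]
Again \eqref{eq:weight} proves the claim.

Let $m_r=\kappa w_k2^k4^{-r}$. Suppose that the score of $W^*$ in round $r$ is at least $x$, and that at most $m_r$ noise windows have score at least $x$. Then round $r$ does not remove $W^*$. Here we count all noise windows, including those already removed, so no independence between rounds is needed. By Lemma~\ref{lem:tails}, Markov's inequality and \eqref{eq:gap}, these two conditions fail with total probability at most
\[
e^{-\eps^2nD^2/(2\gamma^2)}+3q^22^ke^{-x}/m_r\le C4^re^{-cE_r}.
\]
Now $E_r=\min\{2^rE_0,\sigma^2/2\}$. The sum over $r\le\lceil\log_2k\rceil$ is therefore at most $Ce^{-cE}+Ck^2e^{-c\sigma^2}$. By \eqref{eq:sigma}, this is at most $Ce^{-cE}$ after a change of constants.

\emph{The final round.} Take $I$ from \eqref{eq:inner} with $q'=k$, and let $n=\#(I\cap F_k)$. For $0<x<nD$, Lemma~\ref{lem:tails} shows that $W^*$ scores strictly more than every noise window, except with probability
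\begin{equation}\label{eq:final}
3k^22^ke^{-x}+e^{-(nD-x)^2/(2n\gamma^2)} .
\end{equation}
If $k\rho\le1/2$, then $n\ge k\rho\ell/3$, so $nD\ge ckE$. With $x=nD/2$, the bound \eqref{eq:final} is at most $Ce^{-cE}$.

If $k\rho>1/2$, then $n\ge(1-h_k)(1-4/k)\ell-3$. We have $h_k\le\min\{1/10,k^{-1/2}\}$, and $\ell\ge\max\{E,k\}/\Gamma^2$ by \eqref{eq:sigma}. Hence $f=n/\ell$ satisfies $1/3\le f\le1$ and $1-f\le C/\sqrt k$. It follows that
\begin{align*}
nD-\log K&=fB\sigma-(1-f)\log K\\
&\ge B\sigma/3-C\sqrt k\ \ge\ B\sigma/4,
\end{align*}
because $\sigma\ge\sqrt k$ and $B$ is large. With $x=\log K+B\sigma/8$, the bound \eqref{eq:final} is at most
\[
3\sigma^4e^{-B\sigma/8}+e^{-B^2/128}\le Ce^{-cB}.
\]

Outside these exceptional events, the winning window meets $S$. Since $\ell\le L_k$, its extension $V_k$ contains $S$.
\end{proof}

\subsection{Selection Gives a Coarse Estimate}

Call a pair $(I,g)$ \emph{good} if $I$ has endpoints in $(L_j/1000)\mathbb Z$ for some $j$ with $|j-k|\le2$, $g$ is an integer power of two, and
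\[
|I\cap S|\ge0.95\max\{|I|,\ell\},\qquad\Delta/7\le g\le\Delta/2 .
\]
The set of good pairs is not random, and its size is bounded by an absolute constant.

\begin{lemma}\label{lem:select}
Scale selection produces a good pair with probability at least $1-C(e^{-cE}+e^{-cB})$.
\end{lemma}
\begin{proof}
Put $\mu_0=\Delta\sqrt{h_k\ell}$. By \eqref{eq:Delta},
\[
\mu_0^2\ge c\min\{(k+100)E,\ \sigma^2/\sqrt{k+100}\}.
\]
By \eqref{eq:sigma}, this gives $\mu_0^2\ge c\min\{E,B\}$. It also shows that $\mu_0^2/\log(k+3)\to\infty$ as $E\to\infty$, uniformly in $k$. We may therefore assume that $\sqrt{\log(k+3)}\le0.001\mu_0$ and that $h_k\ell\ge\mu_0^2$ is large.

For a candidate with $A=I\cap H_j$, let
\[
\mu(j,I)=\Delta\,\#(A\cap S)/\sqrt{\#A}.
\]
The bins in $H_j$ are independent of $V_j$, and each scale has at most $C$ candidates. For each $j$, apply Hoeffding's inequality conditionally on $V_j$, and then sum over $j$. Except with probability $C\sum_j(j+1)^{-2}e^{-c\mu_0^2}$, all candidates satisfy
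\begin{equation}\label{eq:dev}
|Z(j,I)-\mu(j,I)|\le\sqrt{\log(j+1)}+0.001\mu_0 .
\end{equation}
Assume \eqref{eq:dev} and $S\subseteq V_k$. By Lemma~\ref{lem:screen}, it remains to show that the selected pair is then good.

As in \eqref{eq:inner}, there is a candidate $(k,I^*)$ with $I^*\subseteq S$ and $|I^*|\ge0.996\ell$. It has $\mu(k,I^*)\ge0.997\mu_0$, so its penalized value is at least $0.994\mu_0$. By \eqref{eq:dev}, the selected candidate $(j,I)$ has $\mu(j,I)\ge0.99\mu_0$.

Since $\mu(j,I)^2\le\Delta^2\#(A\cap S)$, we get $\#A\ge\#(A\cap S)\ge0.98h_k\ell$. Both counts are large, so \eqref{eq:count} gives
\[
\mu(j,I)^2\le1.01\,\Delta^2h_j|I\cap S|^2/|I| .
\]
Let $t=|j-k|$. The definition of $h_j$ gives $h_j/h_k\le1.01^t$. Therefore
\[
\frac{0.97}{1.01^t}\le\frac{|I\cap S|^2}{|I|\,\ell}
\le\min\Big\{\frac{|I|}\ell,\frac\ell{|I|}\Big\}\le4\cdot2^{-t}.
\]
This forces $t\le2$, and then $|I\cap S|^2\ge0.95|I|\ell$. Hence $|I\cap S|\ge0.95\max\{|I|,\ell\}$.

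Finally, $\#(A\cap S)/\#A\in[0.94,1]$ by \eqref{eq:count}. Since $j\le k+2$, the right side of \eqref{eq:dev} is at most $0.002\mu_0\le0.01\mu(j,I)$. Thus $\wh\Delta=Z(j,I)/\sqrt{\#A}$ lies in $[0.9\Delta,1.1\Delta]$, and $\Delta/7\le g\le\Delta/2$.
\end{proof}

\subsection{Accuracy of the Edges}

\begin{lemma}\label{lem:edge}
Run edge estimation from a fixed good pair $(I,g)$. Except with probability $C(e^{-cE}+e^{-cs})$,
\[
|\wh a-a|\le s/(2\gamma^2)+C\ell e^{-cT\gamma^2}.
\]
The same holds for $\wh b$.
\end{lemma}
\begin{proof}
Each endpoint of $I$ is within $0.06d$ of the corresponding endpoint of $S$. Thus $a\in R$ and $R\cap[a,\infty)\subseteq S$. Also $g\ge c\gamma$, and $T\gamma^2\ge E$ is large, so $\nu\ge cT\gamma^2\ge1$.

Suppose first that $m\ge1$. For at least two values of $p$, the point $a$ is not interior to the $p$-th third of any cell. For such a $p$, let $i_p^*$ be the number of cells whose $p$-th third lies to the left of $a$. Then $i_p^*\le i$ exactly when the $p$-th third of cell $i$ lies in $S$. Since $\Delta\ge2g$, Hoeffding's inequality bounds the conditional error of each answer by $e^{-6}<0.01$. By Lemma~\ref{lem:search}, two such searches both succeed except with probability $2\cdot2^{-\nu}\le Ce^{-cE}$. Each point $u-d/4+i_p^*\beta$ is within $\beta$ of $a$, so the median satisfies $|\tilde a-a|\le\beta$.

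If $m=\lfloor d/(2\tau)\rfloor\ge1$, then $\beta\le2\tau$. If $m=2^\nu-1$, then $\beta\le d2^{-\nu}$. If $m=0$, then $d<2\tau$, so $|\tilde a-a|\le2\tau$. Thus $|\tilde a-a|\le\max\{2\tau,d2^{-\nu}\}$ in all cases. If $|\tilde a-a|>2\tau$, it follows that $|\wh a-a|\le2d2^{-\nu}\le C\ell e^{-cT\gamma^2}$.

Otherwise $a$ takes part in the minimization, so $\Phi(\wh a)\le\Phi(a)$. On either side of $a$ within $R$, the difference $\Phi(x)-\Phi(a)$ is a sum of $|x-a|$ independent terms $\zeta_1,\zeta_2,\dots$. These are $Y_n-g$ on the right and $g-Y_n$ on the left, and they do not involve $\tilde a$. Each has mean at least $g$ and range at most one, so $\EE e^{-4g\zeta_i}\le e^{-2g^2}$. Hence $\exp(2g^2t-4g\sum_{i\le t}\zeta_i)$ is a nonnegative supermartingale. The maximal inequality gives
\[
\PP\Big(\sum_{i\le t}\zeta_i\le0\text{ for some }t\ge\frac{s}{2\gamma^2}\Big)
\le e^{-g^2s/\gamma^2}\le e^{-cs}.
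\]
Apply this on both sides of $a$. Clipping cannot increase the error, and the claim for $\wh b$ follows by symmetry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

There are boundedly many good pairs. By a union bound, Lemma~\ref{lem:edge} holds for all of them at once, except with probability $C(e^{-cE}+e^{-cs})$. It therefore does not matter that the stages share data. Lemma~\ref{lem:select} and \eqref{eq:iou} now give \eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume that no bin is read twice. Let $\PP_0$ be the law without a signal. The Kullback--Leibler divergence between exponential laws with means $1$ and $1+\gamma$ is at most $\gamma^2/2$ in either direction. By the chain rule, the divergence between the laws of a run with and without a signal is at most $\gamma^2/2$ times the expected number of signal bins read. The expectation is taken under the first argument of the divergence. For this fact and the standard testing inequalities below, see \cite{LS,Tsybakov}.

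\subsection{Necessary Conditions}

Take $K'=\lfloor K\rfloor\ge2$ disjoint intervals $S_i$ of length $\ell$, with laws $\PP_i$. Let $A_i$ be the event that $\wh S$ has IoU above $1/2$ with $S_i$. These events are disjoint. Let $n_i$ be the number of reads in $S_i$. Then
\[
\sum_i\Big[\PP_0(A_i)+\frac{\EE_0n_i}{2T}\Big]\le\frac32 .
\]
So some $i$ has $\PP_0(A_i)\le3/4$ and $\EE_0n_i\le3T/K'\le6T/K$. For this $i$, data processing gives
\[
\tfrac14\log\frac1{\PP_i(A_i^c)}-\log2\le\frac{\gamma^2}{2}\EE_0n_i\le3E .
\]
Consistency therefore forces $E\to\infty$. Then $\sigma\to\infty$ and $\ell\to\infty$ as well.

Suppose that $B\le B_0$ along a subsequence. Let $\mathcal L_i$ be the likelihood ratio of $\PP_i$ to $\PP_0$ for the full data. By \eqref{eq:llrtrue}, $(\log\mathcal L_i-\ell D)/\sigma$ is asymptotically standard normal under $\PP_i$. Define $v$ by $\log v=\ell D-(B_0+1)\sigma$, so that $v\le Ke^{-\sigma}$. Since $\PP_i(A_i)\le\PP_i(\mathcal L_i>v)+v\PP_0(A_i)$,
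\[
\frac1{K'}\sum_i\PP_i(A_i)\le\PP_1(\mathcal L_1>v)+2e^{-\sigma}.
\]
The right side tends to the probability that a standard normal variable exceeds $-B_0-1$. This is less than one, which contradicts consistency and proves (a).

\subsection{Lower Bound on the Error}

The quantity $1-\IoU$ is the Jaccard metric. Two intervals of length $\ell$ at offset $h\le\ell$ are at distance $2h/(\ell+h)\ge h/\ell$.

First take $[0,\ell)$ and its shift by $h=\lceil\gamma^{-2}\rceil\le\ell$. The divergence between the two full-data laws is at most $h\gamma^2\le1+\Gamma^2$. By the Bretagnolle--Huber inequality, under one of them $1-\IoU\ge1/(2\ell\gamma^2)$ with probability at least $e^{-1-\Gamma^2}/4$.

Next let $m=\lceil4e^{T\gamma^2}\rceil$. If $m>\ell$, then $e^{-T\gamma^2}\le5\Gamma^2/(\ell\gamma^2)$, and the first bound suffices. Otherwise shift $[0,\ell)$ by $i\lfloor\ell/m\rfloor$ for $0\le i<m$. These intervals are at mutual distance at least $1/(2m)$. The law of the run under each has divergence at most $T\gamma^2/2$ from $\PP_0$. By Fano's inequality, under one of them $1-\IoU\ge1/(4m)$ with probability at least
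\[
1-\frac{T\gamma^2/2+\log2}{\log m}\ge\frac12 .
\]
The larger of the two error bounds gives (b).

\subsection{The Sharp Budget}

The idea is that an estimator can read densely around only a limited fraction of the band, and that it cannot tell where to do so from a sparser sample.

\emph{Nested blocks.} Let $p=\lceil\log_4\log Q\rceil$ and $m=\lfloor(\log_2Q)/(4p)\rfloor$. Then $4^p\ge\log Q$ and $\log m=(1+o(1))\Lambda$. For $1\le i\le m$, put $\ell_i=4^{pi}\ell$ and $\gamma_i=2^{-pi}\gamma$. These pairs occur in $\mathcal C(\ell,\gamma)$. Since $\ell_m\le\sqrt Q\,\ell=o(N)$, the number $N'=\ell_m\lfloor N/\ell_m\rfloor$ is $(1-o(1))N$.

For each $i$, divide $[0,N')$ into blocks of length $\ell_i$. These partitions are nested. For a bin $x<N'$, let $S_i(x)$ be its block at level $i$. Let $\PP_{i,x}$ be the law with signal $S_i(x)$ and SNR $\gamma_i$. Fix $\lambda\in(1,1/\theta)$ and put $n_i=\lambda T\ell_i/N'$. Uniformly in $i$,
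\begin{equation}\label{eq:ni}
n_i\gamma_i^2=\lambda EN/N'\le(2\lambda\theta+o(1))\Lambda .
\end{equation}

\emph{A covering bound.} In a given run, call a block of level $i$ \emph{heavy} if more than $n_i$ of its bins are read. Let $A_x$ be the event that some $S_i(x)$ is heavy or has IoU above $1/2$ with $\wh S$.

The maximal heavy blocks are disjoint, and each is read with density above $\lambda T/N'$. Their total length is therefore at most $N'/\lambda$. If $S_i(x)$ has IoU above $1/2$ with $\wh S$, then $|\wh S|<2\ell_m$ and $x$ is within $\ell_m$ of $\wh S$. This can hold for at most $4\ell_m$ bins $x$. Both bounds hold in every run, so
\begin{equation}\label{eq:cover}
\frac1{N'}\sum_x\PP_0(A_x)\le\frac1\lambda+o(1).
\end{equation}
We will show that, uniformly in $x$,
\begin{equation}\label{eq:mix}
\frac1m\sum_{i=1}^m\PP_{i,x}(A_x)\le\PP_0(A_x)+o(1).
\end{equation}
Under $\PP_{i,x}$, the event $\{\IoU>1/2\}$ implies $A_x$. Thus \eqref{eq:cover} and \eqref{eq:mix} bound the smallest success probability by $1/\lambda+o(1)$. Letting $\lambda\uparrow1/\theta$ gives (c).

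\emph{Reduction to fixed samples.} Fix $x$. Put $U_1=S_1(x)$ and $U_i=S_i(x)\setminus S_{i-1}(x)$ for $i\ge2$. Under $\PP_0$ and under each $\PP_{i,x}$, the bins within any one of these sets are i.i.d. We can therefore generate a run from $m$ independent i.i.d.\ lists, by giving the $t$-th read in $U_i$ the $t$-th entry of list $i$.

A request for more than $n_i$ entries of list $i$ already makes $S_i(x)$ heavy. Hence $A_x$ is determined by the first $\lfloor n_i\rfloor$ entries of each list $i$, the bins outside $S_m(x)$, and the estimator's random seed. The last two have the same law under all these hypotheses. From now on, the laws refer to these variables only.

Under $\PP_{i,x}$, lists $1,\dots,i$ have mean $1+\gamma_i$ and the others have mean one. Let $\PP'_i$ be the law under which list $i$ has mean $1+\gamma_i$ and all other lists have mean one. By \eqref{eq:ni},
\[
\KL(\PP_{i,x}\|\PP_i')\le\frac{\gamma_i^2}2\sum_{i'<i}n_{i'}
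\le\frac{n_i\gamma_i^2}{2(4^p-1)}=O\Big(\frac\Lambda{\log Q}\Big).
\]
This tends to zero. By Pinsker's inequality, it suffices to prove \eqref{eq:mix} with $\PP_i'$ in place of $\PP_{i,x}$.

\emph{Truncated second moment.} The ratios $\mathcal L_i=d\PP_i'/d\PP_0$ depend on different lists, so they are independent under $\PP_0$. By \eqref{eq:D}, \eqref{eq:llrtrue} and \eqref{eq:ni}, under $\PP_i'$ the variable $\log\mathcal L_i$ has mean at most $(\lambda\theta+o(1))\Lambda$ and variance $O(\Lambda)$. Fix $\omega\in(\lambda\theta,1)$ and put $v=m^\omega$. Chebyshev's inequality gives $\PP_i'(\mathcal L_i>v)=o(1)$, uniformly in $i$ and $x$.

Let $\overline{\mathcal L}=m^{-1}\sum_i\mathcal L_i\mathbf 1\{\mathcal L_i\le v\}$. Under $\PP_0$ it has mean at most one and variance at most $v/m=o(1)$. Therefore
\begin{align*}
\frac1m\sum_i\PP_i'(A_x)&\le\EE_0[\overline{\mathcal L}\,\mathbf 1_{A_x}]+o(1)\\
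&\le\PP_0(A_x)+\sqrt{v/m}+o(1).
\end{align*}
This proves \eqref{eq:mix}, and hence (c). \hfill$\square$

\end{document}
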